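# A Short Proof That the Assignment Formulation for Robust Multiclass Queues Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the main theorem of Bandi, Trichakis, and Vayanos (2019), which expresses the worst-case clearing time of a multiclass, multiserver, first-come, first-served queue as the value of a mixed-integer program. We give a direct proof. A feasible solution is read as a set of reservations, and one short induction shows that a suitable arrival order honors all of them. The proof covers arbitrary eligibility structures and bounded polyhedral uncertainty sets, given a sufficiently large big-$M$ constant. Simultaneous service completions are ordered in the worst way, a convention that does not affect the value for the central-limit uncertainty sets of the original theorem. For hierarchical systems with those sets, the same induction yields the original additive guarantee for a convex approximation. The upper bound in that guarantee requires a rounding condition on the population set, and we show by example that it can fail otherwise.

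**Keywords:** queuing theory • robust optimization • assignment problem • greedy matching

## 1. Introduction

In this paper, we consider how long a customer can be kept waiting in a first-come, first-served (FCFS) system whose servers each accept only some classes of customers. The class sizes, the arrival order, and the service times are all uncertain.

The question comes from the allocation of scarce resources. A patient on a kidney waitlist, for instance, may know her rank without knowing which organs the patients ahead of her would accept. Bandi, Trichakis, and Vayanos (2019), henceforth BTV, modeled such waitlists as multiclass, multiserver queues. Their Theorem 1 says that the worst-case time to clear a class equals the optimal value of a mixed-integer program (MIP) that assigns service opportunities to classes.

Our objective is a simple proof of that theorem. The difficulty is that a feasible solution of the MIP need not describe anything the queue can do. It may leave customers unassigned, and it may leave a server idle while an eligible customer waits. The original proof completes an optimal solution to a full schedule and then reproduces that schedule under FCFS.

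We show that no completion is needed. We move the assigned customers to the front of the line, in the order of their assigned times. The constraints of the MIP ensure that an unassigned service opportunity comes too late to take any of them. Every assignment is therefore carried out, whatever the other opportunities do. The customer of interest is left to an unassigned opportunity, which occurs no earlier than the objective value. This argument is Lemma 1 below. The reverse inequality follows by recording what the queue does.

The same lemma shortens the analysis of hierarchical systems with central-limit uncertainty sets. In Section 4, we use it to obtain the approximation guarantee in Theorem 3 of BTV. Its upper bound needs a rounding condition that is absent from the original statement, although a stronger one is used in the original proof. We do not treat BTV's specialized MIP for hierarchical systems or their other priority rules.

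### 1.1. Literature Review

**1.1.1. Robust Queuing Theory.** Bertsimas et al. (2011) and Bandi et al. (2015) bound the performance of queuing networks by replacing distributions with uncertainty sets suggested by limit laws. BTV bring this approach to parallel servers with eligibility constraints. The model, the MIP, and the convex approximation studied here are theirs.

**1.1.2. The Original Proof.** The only earlier proof of the theorem that we know is in Appendix F of BTV. It introduces a third, nonlinear program whose feasible points are complete schedules. Their Proposition 3 translates between that program and the queue, and their Proposition 4 translates between it and the MIP, for four constructions in all. Two reductions are left to the reader: that every capacity constraint can be made tight, and that completion times can be taken distinct. Our proof has one construction in each direction. It uses neither the intermediate program nor these reductions.

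**1.1.3. Greedy Matching and List Scheduling.** Once the service times are fixed, FCFS is greedy matching in a bipartite graph with both sides ordered, as studied by Eden et al. (2018) and Simon (2024). The idea of ranking customers by their times in a target schedule is not ours. It appears in BTV's proof of their Proposition 3 and in the proof of Theorem 3.1 of Simon (2024), and it is familiar from list scheduling (see, e.g., Schutten 1996). Our observation is that it applies directly to the partial assignments allowed by the MIP.

The counting criterion in Section 4 is the condition of Hall (1935) for nested neighborhoods, for which a greedy matching suffices (cf. Glover 1967). It is essentially a restatement of Proposition 5 of BTV, and our rounding estimate condenses their Proposition 7. None of our proofs relies on a cited result.

### 1.2. Notation

We write $\mathbb N=\{0,1,2,\dots\}$. The all-ones vector is $\mathrm e$, and the $i$th unit vector is $\mathrm e_i$. Inequalities between vectors hold componentwise.

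## 2. Model

There are $K$ customer classes and $M$ servers. Server $j$ can serve the classes in $\mathbb Q(j)\subset\{1,\dots,K\}$, and every class has at least one such server. At time zero, $N_k$ customers of class $k$, called *$k$-customers*, are waiting. Nobody arrives later.

Server $j$ has nonnegative service times $x_j^1,\dots,x_j^{\bar\ell_j}$, which do not depend on whom it serves. It becomes available at the *completion times* $c_j^\ell=x_j^1+\dots+x_j^\ell$. We call the pair $s=(j,\ell)$ a *slot*, and write $c_s=c_j^\ell$ and $\mathbb Q(s)=\mathbb Q(j)$.

Given $N$ and $c$, a *run* is determined by a priority order of the customers, namely their arrival order, and an ordering of the slots by nondecreasing time. Each slot $s$ in turn takes the highest-priority waiting customer whose class is in $\mathbb Q(s)$, if there is one. A server that finds nobody will never find anybody again, so keeping its later slots has no effect. Simultaneous slots of the same server are interchangeable. The *clearing time* $\mathcal W_k$ of a run is the time at which its last $k$-customer is taken, or zero if $N_k=0$.

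As in BTV, the horizons $\bar\ell_j$ are long enough that every customer is served in every run under consideration. It suffices that

$$
\bar\ell_j\ \ge \sum_{k\in\mathbb Q(j)}N_k,\qquad j=1,\dots,M. \tag{1}
$$

Indeed, if a customer whom server $j$ can serve were never taken, all $\bar\ell_j$ slots of that server would take other customers, contrary to (1).

## 3. Robust Clearing Times in Multiclass Multiserver Systems

### 3.1. Model of Uncertainty

We fix a class $i$ and make the following assumptions.

**Assumption 1.** *The service time vector of each server $j$ ranges over a nonempty bounded polyhedron in $\mathbb R_+^{\bar\ell_j}$.*

Let $\mathbb C$ be the resulting set of completion time vectors. BTV state their theorem for the *central-limit set*

$$
\mathbb C=\bigl\{c:\ 0\le c_j^1\le\dots\le c_j^{\bar\ell_j}\ \text{ and }\ c_j^\ell\le g_j(\ell)\ \text{ for all } j,\ell\bigr\},
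$$

where $g_j(m)=m/\mu_j+\Gamma_j m^{1/\alpha_j}$, with $\mu_j>0$, $\Gamma_j\ge0$, and $\alpha_j\in(1,2]$. They note that it extends to general polyhedra.

**Assumption 2.** *The population $N$ ranges over $\mathbb P\cap\mathbb N^K$, where $\mathbb P$ is a bounded polyhedron. At least one such population has $N_i\ge1$.*

The *robust clearing time* $W_i$ is the supremum of $\mathcal W_i$ over all $N\in\mathbb P\cap\mathbb N^K$, all $c\in\mathbb C$, and all runs. Populations with $N_i=0$ can be ignored.

BTV do not specify the order of simultaneous slots, and our definition includes it in the worst case. Appendix A shows that, for the central-limit set, every tie-breaking rule gives the same supremum. It also shows that, for general polyhedra, the theorem can fail under a fixed rule.

### 3.2. The Assignment Formulation

The MIP of BTV has variables $w,n\in\mathbb R^K$, completion times $c$, and binary variables $y_{ks},f_{ks}$ for each slot $s$ and each $k\in\mathbb Q(s)$. The value $y_{ks}=1$ assigns slot $s$ to class $k$. With the original constraint labels, it reads

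$$
\begin{aligned}
\text{maximize}\quad & w_i && &&\text{(2a)}\\
\text{subject to}\quad
& \textstyle\sum_{k\in\mathbb Q(s)}y_{ks}\le1 &&\text{for all } s, &&\text{(2b)}\\
& \textstyle\sum_{s:\,k\in\mathbb Q(s)}y_{ks}\le n_k &&\text{for all } k, &&\text{(2c)}\\
& \textstyle\sum_{k'\in\mathbb Q(s)}y_{k's}\ge f_{ks} &&\text{for all } s,\ k\in\mathbb Q(s), &&\text{(2d)}\\
& w_k\le c_s+\bar\zeta f_{ks} &&\text{for all } s,\ k\in\mathbb Q(s), &&\text{(2e)}\\
& w_k\ge c_s-\bar\zeta(1-y_{ks}) &&\text{for all } s,\ k\in\mathbb Q(s), &&\text{(2f)}\\
& c\in\mathbb C, && &&\text{(2g)}\\
& y_{ks},f_{ks}\in\{0,1\} &&\text{for all } s,\ k\in\mathbb Q(s), &&\text{(2h)}\\
& n+\mathrm e_i\in\mathbb P\cap\mathbb N^K. && &&\text{(2i)}
\end{aligned}
$$

**Theorem 1** (BTV, Theorem 1). *Let Assumptions 1 and 2 hold, and suppose that either*

(i) *$\bar\zeta\ge c_s$ for every $c\in\mathbb C$ and every slot $s$, or*

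(ii) *$\mathbb C$ is the central-limit set and $\bar\zeta\ge W_i$.*

*Then (2) has optimal value $W_i$, and some run with $N_i\ge1$ attains $W_i$.*

Case (ii) is the original statement. Case (i) gives the extension to general polyhedra. All proofs are in Appendix B.

The following example shows that even an optimal solution of (2) need not be a run.

**Example 1.** Let $\mathbb Q(1)=\{1\}$, $\mathbb Q(2)=\{1,2\}$, and $i=2$. Let the uncertainty sets be singletons, with $N=(2,1)$, $c_1=(2,4)$, and $c_2=(1,3,7)$. Either the 2-customer is taken at time 1, or the 1-customers are taken at times 1 and 2 and the 2-customer at time 3. Hence $W_2=3$.

For $\bar\zeta=7$, one optimal solution assigns the slot at time 1 to class 1, assigns nothing else, and sets $w=(1,3)$. It leaves server 1 idle at time 2 although a 1-customer is waiting.

The example also explains why cases (i) and (ii) are separate. If we took $\bar\zeta=W_2=3$ here, then (2f) would force $w_2\ge4$.

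### 3.3. Reservations

Fix $N$ and $c$. A *reservation* gives some of the slots one customer each. These customers must be distinct, and each slot must be able to serve its customer. We call such slots *reserved* and the others *open*. A vector $w\in\mathbb R^K$ *protects* the reservation if

$$
\begin{aligned}
c_s&\le w_k &&\text{whenever $s$ is reserved for a $k$-customer,} &&\text{(3a)}\\
w_k&\le c_s &&\text{whenever $s$ is open and $k\in\mathbb Q(s)$.} &&\text{(3b)}
\end{aligned}
$$

**Lemma 1.** *If a reservation is protected by $w$ and omits an $i$-customer, then some run has $\mathcal W_i\ge w_i$.*

Constraints (2b), (2c), and (2i) provide a reservation that omits an $i$-customer, and (2d)–(2f) say that $w$ protects it. The run in the lemma may use open slots as well. In Example 1, server 1 takes the second 1-customer at time 2, and this does no harm.

## 4. Hierarchical Service Systems

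A system is *hierarchical* if $M=K$ and $\mathbb Q(j)=\{j,\dots,K\}$ for every $j$. Throughout this section, the system is hierarchical, $\mathbb C$ is the central-limit set, and Assumption 2 holds with $i=K$. We also take horizons that satisfy (1) for every $N\in\mathbb P\cap\mathbb N^K$, as BTV do.

### 4.1. Service Wait Time

Let $a_j(t)$ be the number of indices $\ell\in\{1,\dots,\bar\ell_j\}$ with $g_j(\ell)<t$. These slots of server $j$ occur before time $t$ for every $c\in\mathbb C$. A $K$-customer can be kept waiting until $t$ exactly when there are enough other customers to occupy them.

**Proposition 1.** *In the setting of this section, $W_K\ge t$ if and only if some $N\in\mathbb P\cap\mathbb N^K$ satisfies*

$$
\sum_{k=j}^K a_k(t)<\sum_{k=j}^K N_k,\qquad j=1,\dots,K. \tag{4}
$$

### 4.2. Service Wait Time Approximation

After its auxiliary variables are eliminated, the convex approximation of BTV is

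$$
\begin{aligned}
\text{maximize}\quad & v\\
\text{subject to}\quad & v\le g_j(m_j), && j=1,\dots,K,\\
& \textstyle\sum_{k=j}^K m_k\le\sum_{k=j}^K n_k+K-j, && j=1,\dots,K,\\
& m\in\mathbb R_+^K,\quad n\in\mathbb P.
\end{aligned} \tag{5}
$$

Let $\hat W_K$ be its optimal value, and let $\chi=\max_j g_j(1)$. We say that $\mathbb P$ *admits rounding* if, for every $n\in\mathbb P$, some $N\in\mathbb P\cap\mathbb N^K$ satisfies $N\ge n-\mathrm e$.

**Theorem 2** (cf. BTV, Theorem 3). *In the setting of this section, $W_K\le\hat W_K$. If $\mathbb P$ admits rounding, then also $\hat W_K\le W_K+2\chi$.*

The last step of the original proof uses the implication $n\in\mathbb P\Rightarrow\lfloor n\rfloor\in\mathbb P\cap\mathbb N^K$. Any set with that property admits rounding. Assumption 2 alone is not enough for the upper bound.

**Example 2.** Let $K=2$ and $g_1(m)=g_2(m)=m$, so that $\chi=1$. Let $\mathbb P$ be the segment from $(0,1)$ to $(1/2,8)$. Its only integer point is $(0,1)$, so $W_2=1$. However, $n=(1/2,8)$ and $v=m_1=m_2=4$ are feasible in (5). Thus $\hat W_2\ge4>W_2+2\chi$.

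## 5. Conclusions

We proved that the assignment formulation of BTV is exact, under the conditions of Theorem 1, by treating its solutions as reservations. The key fact is that an open slot cannot take a customer who holds a protected reservation. We therefore never need to determine what the open slots do. For hierarchical systems with central-limit uncertainty, the same fact reduces the worst-case wait for service of any level to counting, and it gives the $2\chi$ guarantee when the population set admits rounding.

## Appendix A. Simultaneous Completions

The proof of Theorem 1 does not use this appendix, which only explains our convention on ties.

**Proposition 2.** *For the central-limit set, the supremum defining $W_i$ is unchanged if $c$ is required to have distinct positive entries. In particular, it is the same under every tie-breaking rule.*

For general polyhedra, the convention matters. Change $c_1$ to $(3,4)$ in Example 1. If server 2 acts first at time 3, it can take both 1-customers, and the 2-customer waits until time 7. This is also the value of (2) for $\bar\zeta=7$. If server 1 always acts first, the 2-customer is taken by time 3.

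## Appendix B. Proofs

**Proof of Theorem 1.** *From a solution to a run.* Let $(w,n,y,f,c)$ be feasible in (2), and put $N=n+\mathrm e_i$. By (2b) and (2c), we can reserve a different $k$-customer for each slot with $y_{ks}=1$, and at least one $i$-customer is omitted. Constraint (2f) gives (3a). At an open slot, (2d) forces $f_{ks}=0$, so (2e) gives (3b). By Lemma 1, proved next, some run has $\mathcal W_i\ge w_i$. Hence $w_i\le W_i$.

*From a run to a solution.* Take any $N\in\mathbb P\cap\mathbb N^K$ with $N_i\ge1$, any $c\in\mathbb C$, and any run. Put $T=\mathcal W_i$. Let $y_{ks}=1$ exactly when $c_s<T$ and $s$ takes a $k$-customer, and set

$$
n=N-\mathrm e_i,\qquad w_k=\min\{\mathcal W_k,T\},\qquad f_{ks}=\sum_{k'\in\mathbb Q(s)}y_{k's}.
$$

Constraints (2b), (2d), and (2g)–(2i) hold by construction. So does (2c), because the last $i$-customer is taken at time $T$ and is not counted. For (2e) and (2f), we note two facts.

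- If $y_{ks}=1$, then $c_s\le\mathcal W_k$ and $c_s<T$, so $c_s\le w_k$.
- If $f_{ks}=0$, then either $c_s\ge T$ or slot $s$ found class $k$ empty, so $w_k\le c_s$.

The remaining instances of (2e) and (2f) hold whenever $w_k$ and $c_s$ lie in $[0,\bar\zeta]$. In case (i), they do. In case (ii), replace every $c_s$ by $\min\{c_s,T\}$, leaving the other variables unchanged. The new vector lies in $\mathbb C$, both inequalities above persist because $w_k\le T$, and all times now lie in $[0,T]\subset[0,\bar\zeta]$. In either case, we have a feasible solution with $w_i=T$.

Thus (2) has value $W_i$. This value is attained, since (2) is a maximum of finitely many linear programs, and the first part then gives a run that attains it. □

**Proof of Lemma 1.** Order the slots by time, putting reserved slots before open ones in a tie. Give the highest priorities to the customers with reservations, in the order of their slots. Rank the other customers after them arbitrarily.

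We show by induction that every reserved slot takes its own customer. Let $s$ be reserved for a $k$-customer $\nu$. By the induction hypothesis, the earlier reserved slots have taken exactly the customers ranked above $\nu$. Any open slot $s'$ that can serve $\nu$ satisfies

$$
c_s\le w_k\le c_{s'}
$$

by (3), so it comes after $s$. Hence $\nu$ is still waiting and is first in line, and $s$ takes $\nu$.

The omitted $i$-customer is therefore taken by an open slot. By (3b), this happens no earlier than $w_i$. □

**Proof of Proposition 1.** Suppose that $W_K\ge t$. By Theorem 1, some run has $N_K\ge1$ and $\mathcal W_K\ge t$. Each slot counted by $a_1(t),\dots,a_K(t)$ can serve class $K$ and occurs strictly before the last $K$-customer is taken. It therefore takes some other customer. Servers $j,\dots,K$ take only customers of classes $j,\dots,K$, which gives (4).

Conversely, suppose that (4) holds, and let $c_j^\ell=g_j(\ell)$. The case $j=K$ gives $N_K\ge1$, so we can set one $K$-customer aside. For $j=K,K-1,\dots,1$ in turn, reserve unused customers of classes $j,\dots,K$ for the first $a_j(t)$ slots of server $j$. This is possible because the number of such customers available at that step is

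$$
\sum_{k=j}^K N_k-1-\sum_{k=j+1}^K a_k(t)\ \ge\ a_j(t).
$$

The reserved slots are exactly those before time $t$, so $w=t\,\mathrm e$ protects the reservation. Lemma 1 gives $W_K\ge t$. □

**Proof of Theorem 2.** For the first inequality, let $t=W_K$, choose $N$ as in Proposition 1, and put $m_j=a_j(t)+1$. By (4) and (1), we have $m_j\le\bar\ell_j$, so $g_j(m_j)\ge t$ by the definition of $a_j(t)$. Since both sides of (4) are integers,

$$
\sum_{k=j}^K m_k\le\sum_{k=j}^K N_k-1+(K-j+1).
$$

Thus $(t,m,N)$ is feasible in (5), and $W_K\le\hat W_K$.

For the second inequality, let $(v,m,n)$ be feasible in (5), and put $t=v-2\chi$. We must show that $W_K\ge t$, and we may assume that $t>0$. Then $g_j(a_j(t))<t$, including when $a_j(t)=0$. Each $g_j$ is increasing and concave with $g_j(0)=0$, and hence subadditive. Therefore

$$
g_j\bigl(a_j(t)+2\bigr)\le g_j\bigl(a_j(t)\bigr)+2\chi<v\le g_j(m_j),
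$$

so $a_j(t)<m_j-2$. Choose $N\in\mathbb P\cap\mathbb N^K$ with $N\ge n-\mathrm e$. For every $j$, the constraints of (5) give

$$
\sum_{k=j}^K a_k(t)<\sum_{k=j}^K(m_k-2)<\sum_{k=j}^K(n_k-1)\le\sum_{k=j}^K N_k.
$$

Proposition 1 now yields $W_K\ge t$. □

**Proof of Proposition 2.** Take a run with completion times $c$. After relabeling simultaneous slots of the same server, each server's slots occur in index order. Let $r_s\ge1$ be the position of slot $s$ in the run. For sufficiently small $\delta>0$, the vector $\delta r$ lies in the central-limit set. By convexity, so does $(1-\varepsilon)c+\varepsilon\delta r$ for $0<\varepsilon<1$.

These new times are positive and strictly increasing along the original slot order. With the same priorities, every slot therefore takes the same customer as before. The clearing time converges to the original one as $\varepsilon\to0$. □
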